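# Rényi Convergence of Diffusion Samplers Beyond Sub-Gaussian Targets: A Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. recently bounded the Rényi divergence $\mathcal R_\alpha(\mu\|\widehat\mu)$ of a sub-Gaussian target $\mu$ relative to the output $\widehat\mu$ of a denoising diffusion probabilistic model (DDPM), and asked whether heavier tails can be allowed. We determine how far such a guarantee can be extended. Let $\alpha>1$, and consider targets on $\mathbb R^d$ with a bounded $q$-th moment whose score at time $t$ is $L(1+t)$-Lipschitz. Samplers with a bounded number of exact score queries can reach every accuracy on all such classes if and only if
$$q\ge d\,(1-1/\alpha).$$
Below this threshold, we construct one random target on which every such sampler has infinite divergence almost surely. The sampler may be adaptive, may evaluate densities as well as scores, and may use standard, critically damped, or isotropic Student-$t$ noise. At and above the threshold, it suffices to mix the DDPM output with a heavy-tailed component that costs at most six queries. Finally, a DDPM with a random running time converges for every $q>0$, with polynomial expected cost. Thus, below the threshold, the expected query complexity is finite while the worst-case query complexity is infinite.

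**Index Terms.** Rényi divergence, denoising diffusion probabilistic models, heavy tails, query lower bounds.

## I. Introduction

A DDPM [2] generates samples by simulating a reverse diffusion whose drift is given by the scores of the noised target. Liu et al. [1] analyzed its error in the Rényi divergence $\mathcal R_\alpha(\mu\|\widehat\mu)$ of order $\alpha>1$. This divergence measures whether the sampler covers rare events. Indeed, Hölder's inequality gives, for every set $A$,
$$\mu(A)^{\alpha}\le e^{(\alpha-1)\mathcal R_\alpha(\mu\|\widehat\mu)}\,\widehat\mu(A)^{\alpha-1}.\tag{1}$$
Their guarantee assumes that $\mu$ is sub-Gaussian, and they leave open whether this can be relaxed [1, Sec. V]. The question matters because data with important rare events are often heavy-tailed.

The unmodified DDPM cannot go further, since its output has Gaussian tails (Remark 1). That obstruction looks easy to remove. One could use a heavy-tailed initialization, heavy-tailed noise, or step sizes that adapt to the target. We therefore ask what *any* score-based sampler can achieve.

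The answer is a threshold that grows linearly with the dimension. For example, a finite variance suffices for convergence in Kullback–Leibler (KL) divergence [3]. We show that, with a bounded number of queries and $d\ge3$, it supports exactly the Rényi orders $\alpha\le d/(d-2)$.

Our contributions concern targets with a bounded $q$-th moment and $L(1+t)$-Lipschitz scores. Put $q_*=d(1-1/\alpha)$.

- For $q<q_*$, we prove that no sampler with a bounded number of queries can guarantee a finite divergence. The oracle returns exact real numbers, so the argument cannot hide information in score errors.
- For $q\ge q_*$, we give a sampler with a bounded number of queries and arbitrarily small divergence. It tolerates score errors when $q>q_*$, and uses six exact queries when $q=q_*$.
- For every $q>0$, we show that a DDPM with a random running time and sufficiently accurate scores reaches accuracy $\epsilon$ in $\widetilde{\mathcal O}(\alpha(1+\alpha/q)^4L^2d/\epsilon)$ expected steps.

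Section II discusses earlier work, and Section III defines the model. Section IV states the results and outlines their proofs. Sections V and VI discuss limitations and conclude. The appendices contain the remaining proofs.

### Notations

We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $v_d$ for the volume of $B(0,1)$. The standard Gaussian law is $\xi$, and $\Xi\sim\xi$. The density of $\mu$ is $p$; other laws are identified with their densities. We use $a\vee b$ and $a\wedge b$ for the maximum and minimum. The notation $\widetilde{\mathcal O}$ suppresses logarithmic factors. Throughout, $1<\alpha<\infty$ and $0<\epsilon\le1$.

## II. Related Work

**Rényi divergence.** The closest work is [1], which gives $\widetilde{\mathcal O}(\alpha^3L^2d/\epsilon)$ steps for large $\alpha$, small $\epsilon$, sub-Gaussian targets and Lipschitz scores. Our upper bounds reuse its Girsanov–Hölder argument and its exponential measure of score error. We combine these with the martingale structure of the score [4], [5] and the variational likelihood bound [2].

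**Heavy tails.** Lipschitz images of Gaussian noise are known to have light tails [6]. Proposed remedies include Student-$t$ noise [7] and a learned initialization, for which KL guarantees are available [8]. Score estimation for heavy-tailed data is studied in [9]. To our knowledge, no earlier work identifies the moments needed for Rényi accuracy by general score-based samplers. Our samplers borrow defensive mixtures from importance sampling [10] and random running times from unbiased simulation [11].

**Query lower bounds.** Xun and Price [12] prove an $\widetilde\Omega(\sqrt d)$ lower bound in total variation. Chen et al. [13] match it for smoothed targets with bounded second moment. The lower bounds in both papers use adversarial score errors and give finite query counts. Ours uses exact scores and excludes every finite count. Hiding a spike from adaptive linear measurements by Gaussian noise is an idea from sparse recovery [14]. Here the noise must be part of a smooth probability density, and must work at every scale.

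**Bernstein inequalities.** Borwein and Erdélyi [15] bound the derivative of an exponential sum independently of its exponents. We need a qualitative local analogue for sums of kernels, which we prove by the classical Rolle-type elimination of terms.

## III. Problem Formulation

### A. Denoising Diffusion Probabilistic Models

For $X\sim\mu$, let $\mu_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,\Xi$. These are the Ornstein–Uhlenbeck (OU) marginals. The reverse process on $[0,T]$ satisfies
$$\mathrm dX_t=\big(X_t+2\nabla\log\mu_{T-t}(X_t)\big)\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0\sim\mu_T .$$
A DDPM with $K$ steps of length $h=T/K$ uses estimates $S_k$ of $\nabla\log\mu_{T-kh}$ and solves
$$\mathrm d\widehat X_t=\big(\widehat X_t+2S_k(\widehat X_{kh})\big)\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad t\in[kh,(k+1)h),\quad \widehat X_0\sim\xi .\tag{2}$$
We measure the score error as in [1], with a larger constant in the exponent:
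$$\mathcal S_T=\frac1\alpha\log\mathbb E\,e^{96\alpha^2Q_S},\qquad Q_S=h\sum_{k<K}\big|S_k(X_{kh})-\nabla\log\mu_{T-kh}(X_{kh})\big|^2 .$$
A uniform score error $\epsilon_\infty$ gives $\mathcal S_T\le96\alpha T\epsilon_\infty^2$. The sampling error is
$$\mathcal R_\alpha(\mu\|\widehat\mu)=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm d\mu}{\mathrm d\widehat\mu}\Big)^{\alpha-1}\mathrm d\mu ,$$
which is infinite unless $\mu\ll\widehat\mu$.

*Remark 1 (The Unmodified DDPM).* If each $S_k$ grows at most linearly, then $|\widehat X_T|\le C(1+|\Xi'|)$ for a finite-dimensional Gaussian vector $\Xi'$. By (1), a finite divergence then forces $\mu$ to be sub-Gaussian. This is the observation of [6] in the present setting.

### B. Targets and Samplers

**Definition 1 (Target Class).** For $q>0$ and $L,M\ge1$, the class $\mathcal P_q(L,M)$ consists of the laws $\mu$ with a positive density such that $\mathbb E|X|^q\le M^q$ and $\nabla\log\mu_t$ is $L(1+t)$-Lipschitz for every $t\ge0$.

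On $[0,T]$, these targets satisfy the smoothness assumption of [1] with constant $L(1+T)$. Every Student-$t$ law lies in such a class, by Lemma 12. Some growth in $t$ is needed to admit polynomial tails at all (Appendix E).

**Definition 2 (Bounded-Budget Sampler).** Fix a kernel $\varphi(x)=e^{-|x|^2/2}$, or $\varphi(x)=(1+|x|^2)^{-\beta}$ with $\beta\ge3/2$. A *query* consists of a center $y\in\mathbb R^d$ and a width $\sigma\ge0$. For $\sigma>0$, it returns the exact values
$$\int P(x)\,\varphi\Big(\frac{x-y}{\sigma}\Big)\mu(\mathrm dx)$$
for all monomials $P$ of degree at most three. For $\sigma=0$, it returns $p(y)$ and $\nabla p(y)$. A *sampler* chooses its queries and its output as measurable functions of a random seed and the earlier answers. It has *bounded budget* if, for some $K<\infty$, it never makes more than $K$ queries.

Let $p_\sigma$ be the density of $X+\sigma\Xi$. Then
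$$\mu_t(x)=e^{td}p_\sigma(e^tx),\qquad \sigma^2=e^{2t}-1.\tag{3}$$
Thus one Gaussian query gives an OU density and score. The same holds for critically damped diffusion [16], because its transition density is an isotropic Gaussian function of the data point. The second kernel, with $\beta=(d+\nu)/2+1$, gives the density, score and posterior mean under isotropic Student-$t$ noise with $\nu$ degrees of freedom. Queries with $\sigma=0$ cover Langevin and Metropolis steps.

## IV. Main Results

We first state the threshold, then describe the samplers that attain it and outline the proofs. The last subsection removes the bound on the budget.

### A. The Moment Threshold

**Theorem 3 (Sharp Moment Threshold).** Let $d\ge1$, $q>0$ and $q_*=d(1-1/\alpha)$.

1. If $q<q_*$, there are $L=L(d)$, $M=M(d,q,\alpha)$, and a random target $\mu$ with values in $\mathcal P_q(L,M)$, such that every bounded-budget sampler satisfies
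$$\mathcal R_\alpha(\mu\|\widehat\mu)=\infty\qquad\text{almost surely.}$$
2. If $q\ge q_*$, then for all $L$, $M$ and $\epsilon$ there is a bounded-budget sampler, using only exact OU scores, with $\mathcal R_\alpha(\mu\|\widehat\mu)\le\epsilon$ for every $\mu\in\mathcal P_q(L,M)$.

*Remark 2 (One Target for All Budgets).* The random target does not depend on the sampler or its budget. Hence, for any sequence of bounded-budget samplers, there is a single target on which all of them have infinite divergence. Increasing the number of steps does not give even asymptotic convergence on that target.

**Corollary 4 (Finite Variance).** Let $d\ge3$. Bounded-budget samplers can reach every accuracy on all the classes $\mathcal P_2(L,M)$ if and only if $\alpha\le d/(d-2)$. In particular, for $d\ge5$ they cannot guarantee a finite $\chi^2(\mu\|\widehat\mu)$.

### B. Attaining the Threshold with DDPMs

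Let $\widehat p_T$ be the output density of (2) with
$$K(T)=\big\lceil 4608\,\alpha L^2dT^4/\epsilon\big\rceil$$
steps, and put $\theta=\epsilon/8$. We define two tail distributions. Both begin by drawing an integer $J\ge1$ with probability $1/(J(J+1))$.

- To sample $\tau_0$, output a uniform point of $B(0,2^J)$.
- To sample $\tau_1$, draw $Y_0$ uniformly from $B(0,2^{J+1})$ and $j$ uniformly from $\{1,\dots,J\}$. Put $\sigma_i=2^jJ^{-i/2}$ and
$$Y_{i+1}=Y_i+\sigma_i^2\nabla\log p_{\sigma_i}(Y_i),\qquad i=0,\dots,5.$$
Output a uniform point of $B(Y_6,\sigma_6)$.

The first uses no queries. By (3), the second uses six exact OU scores.

**Theorem 5 (Rényi Error with a Bounded Budget).** Let $\mu\in\mathcal P_q(L,M)$ and $\widehat\mu=(1-\theta)\widehat p_T+\theta\tau$, and suppose $\mathcal S_T\le\epsilon$. Then $\mathcal R_\alpha(\mu\|\widehat\mu)\le\epsilon$ in each of the following cases.

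1. $\Delta:=q-q_*>0$, $\tau=\tau_0$, and, for a large universal constant $C$,
$$T=C\,\frac{1+q}{\Delta}\log\frac{2\alpha(1+\Delta)dLM}{(\alpha-1)\Delta\epsilon}.$$
2. $q=q_*$, $\tau=(\tau_0+\tau_1)/2$, and $T=C\epsilon^{-\alpha/(\alpha-1)}$ for a large constant $C=C(d,\alpha,L,M)$.

This proves the second part of Theorem 3.

*Remark 3 (Comparison with the Sub-Gaussian Bound).* For $q\ge2d$, the budget is $\widetilde{\mathcal O}(\alpha L^2d/\epsilon)$. After this modification of the output, $2d$ moments therefore give the dependence on $L$, $d$ and $\epsilon$ that [1] obtains for sub-Gaussian targets.

### C. Technique Overview

The lower bound follows from the next proposition, proved in Appendices A and B.

**Proposition 6 (Hidden Peaks).** Let $0<q<\kappa<d$. There are $L=L(d)$, $M=M(d,q,\kappa)$, a random $\mu\in\mathcal P_q(L,M)$, and random points $c_1,c_2,\dots$ with the following properties.

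1. For a deterministic $c_0>0$, we have $\mu(B(c_J,1))\ge c_02^{-\kappa J}$ for all $J$.
2. Every sampler with budget $K$ satisfies, for all $J$,
$$\mathbb E\,\widehat\mu(B(c_J,1))\le C(d,K,\varphi)\,J^{(3d+1)(K+1)}\,2^{-dJ}.$$

The point $c_J$ is uniform in a cube of diameter $2^J$. The second property says that $K$ exact queries improve on a blind guess by at most a power of the logarithm of this diameter.

An isolated peak would not have this property, since a denoiser could jump directly to it. We surround the peak with nested bumps of comparable mass at all dyadic scales, each carrying a small random perturbation. Consider queries whose centers are all at distance at least $2^\ell$ from the peak. A Bernstein inequality shows that no linear combination of them can detect much finer structure near the peak while cancelling the perturbation at scale $2^\ell$. Each query therefore advances only $\mathcal O(\log J)$ of the $J$ scales, and the rest must be guessed.

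*Proof of Theorem 3, part 1.* Take $\kappa=(q+q_*)/2$. By Markov's inequality and the Borel–Cantelli lemma, there is a constant $C$ such that, almost surely, $\widehat\mu(B(c_J,1))\le J^C2^{-dJ}$ for all large $J$. Since $d(\alpha-1)=\alpha q_*$, inequality (1) gives
$$e^{(\alpha-1)\mathcal R_\alpha(\mu\|\widehat\mu)}\ge c_0^\alpha J^{-C(\alpha-1)}2^{\alpha(q_*-\kappa)J}\longrightarrow\infty.\qquad\blacksquare$$

For the upper bounds, we show that the ordinary DDPM covers a ball whose radius grows exponentially in $T$. Put $r(T)=\tfrac12\sqrt\epsilon\,e^T$.

**Proposition 7 (Coverage of a Ball).** If $\mu\in\mathcal P_q(L,M)$ and $T\ge\log(4d/\epsilon)$, then
$$\big\|\mathbf 1_{B(0,r(T))}\,p/\widehat p_T\big\|_{L^{2\alpha}(\mu)}\le\exp\big((3\epsilon+\mathcal S_T)/8\big).$$

The proof is in Appendix C. Appendix D shows that $\tau$ covers the complement of this ball, which gives Theorem 5.

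### D. Extension to Random Running Times

**Theorem 8 (Rényi Error with a Random Budget).** Let $q>0$, $\mu\in\mathcal P_q(L,M)$, and
$$T=\log\frac{4dM}{\epsilon}+\frac{2\alpha}{q}\log\frac{128}{\epsilon^2}.$$
Draw $n\ge1$ with probability $\omega_n=(1-\theta)\theta^{n-1}$, and output a sample from $\widehat p_{nT}$. If $\mathcal S_{nT}\le n\epsilon$ for every $n$, then $\mathcal R_\alpha(\mu\|\widehat\mu)\le\epsilon$. The expected number of steps is $\mathcal O(\alpha L^2dT^4/\epsilon)$.

*Proof.* Let $E_1=B(0,r(T))$, and let $E_n=B(0,r(nT))\setminus B(0,r((n-1)T))$ for $n\ge2$. Markov's inequality and the choice of $T$ give $\mu(E_n)^{1/(2\alpha)}\le(\theta^2/2)^{n-1}$. Since $\widehat\mu\ge\omega_n\widehat p_{nT}$, the Minkowski and Cauchy–Schwarz inequalities and Proposition 7 yield
$$e^{\mathcal R_\alpha(\mu\|\widehat\mu)}\le\|p/\widehat\mu\|_{L^\alpha(\mu)}\le\sum_{n\ge1}\frac{\mu(E_n)^{1/(2\alpha)}e^{n\epsilon/2}}{\omega_n}\le\frac{e^{\epsilon/2}}{(1-\theta)^2}\le e^\epsilon .$$
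Finally, $\sum_n\omega_nK(nT)=\mathcal O(K(T))$. ∎

*Remark 4 (Expected and Worst-Case Cost).* In total variation, Markov's inequality turns an expected budget into a bounded one at a small cost in accuracy. Theorems 3 and 8 show that no such conversion exists for $\mathcal R_\alpha(\mu\|\widehat\mu)$.

## V. Discussion

**Target distribution.** The threshold is a worst-case statement over a moment class. A particular heavy-tailed family can be easy, as a known Student-$t$ law is. We treat only the direction $\mathcal R_\alpha(\mu\|\widehat\mu)$ used in the DDPM guarantee of [1].

**Oracle model.** The lower bound covers isotropic Gaussian and Student-$t$ kernels. It uses their form only through Lemma 10. We make no claim for anisotropic noise or general stable noise.

**Score error and rates.** The endpoint $q=q_*$ uses six exact scores, while the other upper bounds allow errors in every query. We have not optimized the step counts. For $q<q_*$, the number of queries must be unbounded, and the lightest possible tail of its distribution remains open.

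## VI. Conclusion

For targets with $L(1+t)$-Lipschitz scores, Rényi guarantees extend well beyond sub-Gaussian tails once the DDPM is slightly modified. With a bounded number of exact score queries, a moment of order $d(1-1/\alpha)$ is sufficient, and no lower order is. With a finite expected number of queries, any positive moment suffices.

## Appendix A: A Local Bernstein Inequality

**Lemma 9.** Let $1\le\Lambda_1\le\dots\le\Lambda_n$ and $b_*\ge0$. Let $b_1,\dots,b_n$ be smooth real functions on $[-1,1]$ with $|b_j|\le\Lambda_j$. Suppose that, for each $j$, one of $b_j$ and $-b_j$ is at least $\Lambda_j/3-b_*$ on the whole interval. For a smooth real $f$, put $f_0=f$ and $f_j=f_{j-1}'-b_jf_{j-1}$. If $f_n=0$, then
$$|f'(0)|\le C(n,b_*)\sup_{[-1,1]}|f|.$$

*Proof.* Assume $|f|\le1$, and put $\Lambda_0=1$.

We first show that every interval of length $\ell\le1/\Lambda_j$ contains a point where $|f_j|\le C_j\ell^{-j}$. This holds for $j=0$. For the induction step, choose a point in each outer third of the interval where $|f_{j-1}|\le C_{j-1}(\ell/3)^{1-j}$. Let $g$ be a primitive of $b_j$ with $|g|\le1$ on the interval. Since $(e^{-g}f_{j-1})'=e^{-g}f_j$, the mean value theorem gives the claim with $C_j=2e^23^jC_{j-1}$.

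Now let $I_j=[-j/n,j/n]$, and suppose $b_j\ge\Lambda_j/3-b_*$; the other sign is symmetric. By the claim, some $u\in[(j-\frac12)/n,\,j/n]$ satisfies $|f_{j-1}(u)|\le C_{j-1}(2n\Lambda_j)^{j-1}$. For $t\in I_{j-1}$,
$$f_{j-1}(t)=e^{-\int_t^ub_j}f_{j-1}(u)-\int_t^ue^{-\int_t^vb_j}f_j(v)\,\mathrm dv .$$
Here $e^{-\int_t^vb_j}\le e^{2b_*}e^{-\Lambda_j(v-t)/3}$ and $u-t\ge1/(2n)$. The function $\Lambda\mapsto\Lambda^je^{-\Lambda/(6n)}$ is bounded, so
$$\Lambda_j\sup_{I_{j-1}}|f_{j-1}|\le C(n,b_*)\Big(1+\sup_{I_j}|f_j|\Big).$$
Downward induction from $f_n=0$ bounds $|f_1(0)|$ and $\Lambda_1|f(0)|$. Finally, $f'(0)=f_1(0)+b_1(0)f(0)$. ∎

A *kernel sum* with centers $y_1,\dots,y_K$ is a function
$$f(x)=a+\sum_{i\le K}P_i(x)\,\varphi\big((x-y_i)/\sigma_i\big),\qquad a\in\mathbb R,\quad\deg P_i\le3,\quad\sigma_i>0.$$
In the rest of this appendix, constants depend only on $d$, $K$ and $\varphi$.

**Lemma 10.** If $f$ is a kernel sum and $|x-y_i|\ge\rho>0$ for all $i$, then
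$$|\nabla f(x)|\le C\rho^{-1}\sup_{B(x,\rho/2)}|f|.$$

*Proof.* Translate and rescale so that $x=0$ and $\rho=1$. A union bound over a random direction gives $\delta=\delta(d,K)\in(0,1]$ and a unit vector $e$ such that $|\langle e,v\rangle|\ge\delta|v|$ for each $v\in\{y_1,\dots,y_K,\nabla f(0)\}$. Put $F(t)=f(t\delta e/2)$. It suffices to show $|F'(0)|\le C\sup_{[-1,1]}|F|$. On this line, the $i$-th kernel is centered at a point $t_i$ with $|t_i|\ge2$.

We eliminate the terms of $F$ one at a time, using
$$(\partial_t-g'/g)(Pg)=P'g.$$
Thus $\deg P+1$ applications of this operator remove the term $Pg$.

For the Gaussian kernel, each term has $b:=g'/g=(t_i-t)/a_i^2$ for some $a_i>0$, except that $b=0$ for the constant term. On $[-1,1]$, the function $b$ has constant sign and $\min|b|\ge\frac13\max|b|$. Eliminate the terms in increasing order of $\Lambda=1\vee\max|b|$. Each application raises the other polynomial degrees by at most one, so the number of applications is bounded in terms of $K$. Lemma 9 applies with $b_*=1$.

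For the Student kernel, consider weights $g=\prod_iR_i^{-\beta_i}$, where $R_i=(t-t_i)^2+a_i^2$ and $\beta_i\ge0$. Every term of $F$ has such a weight, and $|g'/g|\le2\sum_i\beta_i$ on $[-1,1]$. Each application changes another term $\widetilde P\widetilde g$ into $\widehat P\,\widetilde g/\prod_iR_i$, with $\deg\widehat P\le\deg\widetilde P+2K$. The number of applications and all exponents are therefore bounded in terms of $K$ and $\beta$. Lemma 9 applies with all $\Lambda_j$ equal to a constant $\Lambda$ and $b_*=2\Lambda$. ∎

For $j\in\mathbb Z$, a *cell of level $j$* is a half-open cube of the grid $(2^j/\sqrt d)\mathbb Z^d$; it has diameter $2^j$. For $k\ge0$, let $\mathcal D_k$ be the set of cells of level $-k$ contained in $B(0,2)$. Fix a nonzero smooth function $0\le\chi\le1$ supported in the interior of a cell of level zero. Let $\chi_R$ be its translated and rescaled copy in a cell $R$, with the same height.

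**Lemma 11.** Let $|c|\le1$, and let $f$ be a kernel sum whose centers are at distance at least one from $c$. Then there are $k\ge0$ and $R\in\mathcal D_k$, lying in the interior of $B(c,1)$, such that
$$\sup_{B(c,1/2)}|\nabla f|\le C\,8^{-k}\Big|\int f\chi_R\Big|.$$

*Proof.* Let $\rho(x)=1-|x-c|$. Let $N$ be the maximum of $\rho^{d+3}|f|$ on $B(c,1)$, attained at $x_0$. We may assume $N>0$, and we write $\rho_0=\rho(x_0)$.

Lemma 10 gives $|\nabla f(x)|\le CN\rho(x)^{-d-4}$. Hence $|\nabla f|\le CN$ on $B(c,1/2)$. Also, $|\nabla f|\le C_1|f(x_0)|/\rho_0$ on $B(x_0,\rho_0/2)$, for a constant $C_1\ge1$. So on $B(x_0,\rho_0/(2C_1))$, the function $f$ has constant sign and $|f|\ge|f(x_0)|/2$.

Choose $k$ with $\rho_0/(4C_1)<2^{-k}\le\rho_0/(2C_1)$. The cell $R$ of level $-k$ containing $x_0$ lies in this last ball. Therefore
$$8^{-k}\Big|\int f\chi_R\Big|\ge C^{-1}\rho_0^{d+3}|f(x_0)|=C^{-1}N.\qquad\blacksquare$$

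## Appendix B: Proof of Proposition 6

### A. Construction

Fix a smooth $\psi$ with $\mathbf 1_{B(0,2)}\le\psi\le\mathbf 1_{B(0,3)}$. For each $J\ge1$ and $j\ge0$, draw an independent *mask*
$$\zeta_{J,j}=\sum_{k\ge0}8^{-k}\sum_{R\in\mathcal D_k}g_R\chi_R.$$
The $g_R$ are independent standard Gaussians, conditioned on $|g_R|\le(k+1)J$ for $R\in\mathcal D_k$. Since $|\mathcal D_k|\le C(d)2^{kd}$, removing the conditioning from one mask changes its law in total variation by at most
$$\sum_k2|\mathcal D_k|e^{-(k+1)^2J^2/2}\le C(d)\,e^{-J^2/2}.\tag{4}$$
The bumps at each level have disjoint supports. Thus $|\zeta_{J,j}|\le2J$ and $\|\zeta_{J,j}\|_{C^2}\le C(d)J$.

Independently, draw each $c_J$ uniformly from $[0,2^J/\sqrt d)^d$. Let $z_j(c)$ be the lower corner of the cell of level $j$ containing $c$. Define
$$u(x)=\sum_{J\ge1}\sum_{j\ge0}a_{J,j}\Big(\psi+\frac{\zeta_{J,j}}{4J}\Big)\Big(\frac{x-z_j(c_J)}{2^j}\Big),\qquad a_{J,j}=2^{-\kappa(J\vee j)-dj}.$$
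The target has density $p=u/Z$, where $Z=\int u$.

### B. Moments and Smoothness

The term $u_{J,j}$ of this sum satisfies
$$\tfrac12a_{J,j}\mathbf 1_{B(c_J,2^j)}\le u_{J,j}\le\tfrac32a_{J,j}\mathbf 1_{B(c_J,2^{j+2})}.\tag{5}$$
Its mass is comparable to $2^{-\kappa(J\vee j)}$, and its support lies in $B(0,5\cdot2^{J\vee j})$. There are $2n$ pairs with $J\vee j=n$. Hence $Z$ lies between two positive deterministic constants, and the $q$-th moment is deterministically bounded because $q<\kappa$. The case $j=0$ of (5) gives the first property in Proposition 6.

**Lemma 12.** Let $u$ be positive, integrable and $C^2$. Suppose that
$$|\nabla u|+\|\nabla^2u\|\le Au,\qquad u(x)\le A(1+|x-y|)^bu(y)\quad\text{for all }x,y.$$
Then the OU scores of the law proportional to $u$ are $L(1+t)$-Lipschitz, with $L=L(d,A,b)$.

*Proof.* Convolution preserves the first inequality, so $\|\nabla^2\log p_\sigma\|\le A+A^2$ for every $\sigma$.

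For $\sigma\ge1$, let $\mathbb E_y$ and $\operatorname{Cov}_y$ refer to the law of $X$ given $X+\sigma\Xi=y$. Jensen's inequality and the second hypothesis give
$$\frac{\mathbb E_y|X-y|^2}{4\sigma^2}\le\log\frac{\int e^{-|z|^2/(4\sigma^2)}u(y+z)\,\mathrm dz}{\int e^{-|z|^2/(2\sigma^2)}u(y+z)\,\mathrm dz}\le\log(C\sigma^{d+b}).$$
Here the denominator was bounded below by integrating over $|z|\le1$. Since $\nabla^2\log p_\sigma(y)=\sigma^{-4}\operatorname{Cov}_y(X)-\sigma^{-2}I$, its norm is at most $C(1+\log\sigma)/\sigma^2$. By (3), passing to $\mu_t$ multiplies the Hessian by $1+\sigma^2$, and $\log\sigma\le t$. ∎

We check the hypotheses for our $u$. Since $\kappa<d$, we have $a_{J,j}\le2^{2d}a_{J,j+1}$. By (5), the first two derivatives of $u_{J,j}$ are bounded by $C(d)u_{J,j+2}$. Summing gives the first hypothesis.

Next, suppose $|x-y|\le2^k$ with $k\ge0$. If $x\in B(c_J,2^{j+2})$, then $y\in B(c_J,2^{j+k+3})$. Thus
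$$u_{J,j}(x)\le3\cdot2^{2d(k+3)}u_{J,j+k+3}(y).$$
Summing gives the second hypothesis with $b=2d$. So $\mu\in\mathcal P_q(L,M)$ with $L=L(d)$.

### C. Nearby Peaks Are Indistinguishable

From now on, constants depend only on $d$, $K$ and $\varphi$. Fix $J$. Condition on the sampler's seed and on all variables indexed by $J'\ne J$, and write $c=c_J$.

We strengthen the sampler by revealing $Z$ at the start and answering all queries for $u$ in place of $p$. Every scalar answer is then a linear functional of $u$. Extend the sampler arbitrarily to all real answer vectors, and assume it makes exactly $K$ queries. Let $\mathbb P_c$ be the law of its transcript given $c$.

**Lemma 13.** There is an integer $s\ge3$ with $2^s\le CJ^3$ for which the following holds. Let $s\le\ell\le J$, and let $c,c'$ lie in the same cell of level $\ell-s$. Let $0\le i\le K$, and let $A$ be a set of transcripts of the first $i$ queries in which every center is at distance at least $2^\ell$ from $c$. Then
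$$\mathbb P_c(A)\le C\,\mathbb P_{c'}(A)+Ce^{-J^2/2}.$$

*Proof.* Condition on all masks except $\zeta_{J,\ell}$. By (4), we may take the coefficients of this mask to be unconditioned Gaussians. We may also stop the sampler before it queries any center at distance less than $2^\ell$ from $c$, since this does not affect $A$.

For $j\ge\ell-s$, we have $z_j(c)=z_j(c')$. The two inputs can therefore be written as $\bar u_c+w$ and $\bar u_{c'}+w$. Here $\bar u_c$ and $\bar u_{c'}$ are deterministic, and $w$ is the same centered Gaussian field, contributed by $\zeta_{J,\ell}$.

*Step 1: the mask dominates every available functional.* Fix queries whose centers are at distance at least $2^\ell$ from $c$. Let $F$ be any linear combination of their functionals and the total mass. On functions supported in the interior of $B(c,2^\ell)$, point evaluations at the centers vanish. There, $F$ acts by integration against a kernel sum $f$. Put $D=2^\ell\sup_{B(c,2^{\ell-1})}|\nabla f|$.

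Apply Lemma 11 to $x\mapsto f(z_\ell(c)+2^\ell x)$. Keeping only the resulting coefficient $g_R$ in the variance of $F(w)$, we obtain
$$\sqrt{\operatorname{Var}F(w)}\ge\frac{2^{-\kappa J}D}{CJ}.$$

The functions $\bar u_c$ and $\bar u_{c'}$ differ only by translations of the terms with $j<\ell-s$. There are at most $J$ such terms. Each has mass at most $C2^{-\kappa J}$ and moves by at most $2^{\ell-s}$. In both positions, it is supported in $B(c,2^{\ell-s+2})\subseteq B(c,2^{\ell-1})$. Hence
$$|F(\bar u_{c'}-\bar u_c)|\le CJ\,2^{-\kappa J}2^{-s}D.$$
Let $s\ge3$ be minimal with $2^s\ge C_0J^3$, for a large constant $C_0$. Then
$$|F(\bar u_{c'}-\bar u_c)|\le J^{-1}\sqrt{\operatorname{Var}F(w)}.\tag{6}$$

*Step 2: adaptivity.* The sampler receives at most $m=m(d,K)$ scalars. As their functionals are chosen, apply Gram–Schmidt with respect to the covariance of $w$. By (6), a residual of variance zero has the same deterministic value on both inputs, so it can be discarded.

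Denote the remaining normalized residuals by $F_1,F_2,\dots$. Let $\eta_r$ be the observed value of $F_r$ minus $F_r(\bar u_c)$. The sequence $(\eta_r)$ and the transcript determine each other, and $F_r$ depends only on $\eta_1,\dots,\eta_{r-1}$.

Conditioning a Gaussian field on some linear functionals does not change the law of an orthogonal one. Thus, given the past, $\eta_r$ has law $\mathcal N(0,1)$ under $c$ and $\mathcal N(\delta_r,1)$ under $c'$. By (6), $|\delta_r|\le1/J$. On the event $\max_r|\eta_r|\le J$, the likelihood ratio of $c$ to $c'$ is
$$\exp\sum_r\big(-\eta_r\delta_r+\delta_r^2/2\big)\le e^{3m/2}.$$
Under $c$, the complementary event has probability at most $2me^{-J^2/2}$. ∎

### D. Induction over the Queries

Let $y_1,\dots,y_K$ be the query centers, and let $y_{K+1}$ be the output. Put
$$\rho_i=2^J\wedge\min_{k\le i}|y_k-c|,\qquad\rho_0=2^J.$$
We prove by induction, with $c$ now random, that
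$$\mathbb P(\rho_i\le r)\le\Gamma_i\,(r2^{-J})^d\quad\text{for all }r\ge1,\qquad\Gamma_i=(CJ^{3d+1})^i.\tag{7}$$
This is immediate if $i=0$ or $r\ge2^J$. For $1\le r<2^J$,
$$\{\rho_{i+1}\le r\}\subseteq\{\rho_i\le2^sr\}\cup\bigcup_{\ell=s}^JA_\ell(c),\qquad A_\ell(c)=\{2^\ell\le\rho_i<2^{\ell+1},\ |y_{i+1}-c|\le r\}.$$
The point $y_{i+1}$ is determined by the transcript of the first $i$ queries, so Lemma 13 applies to $A_\ell(c)$. Draw $c'$ uniformly from the cell of level $\ell-s$ containing $c$. Then
$$\mathbb P(A_\ell(c))\le C\,\mathbb E_{c,c'}\,\mathbb P_{c'}(A_\ell(c))+Ce^{-J^2/2}.$$

On the right, the sampler runs on the input with peak $c'$, which has the original uniform law. Given $c'$ and the transcript, $c$ is uniform in its cell. The event $A_\ell(c)$ requires two things.

- The quantity $\rho_i$, measured from $c'$, is at most $2^{\ell+2}$. By induction, this has probability at most $\Gamma_i2^{(\ell+2-J)d}$.
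- The point $c$ lies in $B(y_{i+1},r)$. This has conditional probability at most $C(r2^{s-\ell})^d$.

Since $e^{-J^2/2}\le C2^{-dJ}$, it follows that $\mathbb P(A_\ell(c))\le C\Gamma_i2^{sd}(r2^{-J})^d$. The induction hypothesis gives the same bound for $\{\rho_i\le2^sr\}$. Summing these at most $J+1$ bounds and using $2^s\le CJ^3$ proves (7).

Taking $i=K+1$ and $r=1$, and removing the initial conditioning, gives the second property in Proposition 6. ∎

## Appendix C: Proof of Proposition 7

Put $\bar L=L(1+T)\le2LT$ and $\lambda=96\alpha^2$. The choice of $K(T)$ gives
$$144\,\alpha\bar L^2dhT\le\epsilon/8,\qquad\text{and hence}\qquad h\le1,\quad32\lambda\bar L^2h^2T\le1.\tag{8}$$

Call a random vector $V$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle z,V\rangle}\le e^{v|z|^2/2}$ for all $z$. Averaging over $z=\sqrt{2\gamma}\,\Xi$ shows that
$$\mathbb Ee^{\gamma|V|^2}\le(1-2\gamma v)^{-d/2}\le e^{2\gamma vd}\qquad(0\le\gamma v\le1/4).\tag{9}$$

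**Discretization error.** Let $s_t=\nabla\log\mu_{T-t}(X_t)$ and $H_t=\nabla^2\log\mu_{T-t}(X_t)$. A density $\pi$ with an $\bar L$-Lipschitz score satisfies
$$\pi(x+z)\ge\pi(x)\exp\big(\langle\nabla\log\pi(x),z\rangle-\bar L|z|^2/2\big).\tag{10}$$
Integrating over $x$ shows that $s_t$ is $\bar L$-sub-Gaussian. This is the score concentration lemma of Altschuler and Chewi used in [1].

As in [4], [5], Itô's formula and the Fokker–Planck equation give $\mathrm ds_t=-s_t\,\mathrm dt+\sqrt2H_t\,\mathrm dW_t$. With $\underline t=h\lfloor t/h\rfloor$, this yields
$$s_t-s_{\underline t}=(e^{-(t-\underline t)}-1)s_{\underline t}+V_t,\qquad V_t=\sqrt2\int_{\underline t}^te^{-(t-u)}H_u\,\mathrm dW_u.$$
Given the past at time $\underline t$, the vector $V_t$ is $2\bar L^2h$-sub-Gaussian. Jensen's inequality and (9) give
$$\log\mathbb E\,e^{4\lambda h^2\int_0^T|s_{\underline t}|^2\mathrm dt}\le8\lambda\bar Ldh^2T,\qquad\log\mathbb E\,e^{4\lambda\int_0^T|V_t|^2\mathrm dt}\le16\lambda\bar L^2dhT.$$
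For the first bound, average over $[0,T]$. For the second, average within each step and condition successively. In both cases, (8) verifies the condition in (9).

Let $Q_D=\int_0^T|s_t-s_{\underline t}|^2\mathrm dt$. By Cauchy–Schwarz and (8),
$$\log\mathbb Ee^{\lambda Q_D}\le12\lambda\bar L^2dhT\le\alpha\epsilon.$$

**Change of measure.** We may assume $\mathcal S_T<\infty$. Put
$$U_t=\sqrt2\int_0^t\big\langle s_u-S_{\lfloor u/h\rfloor}(X_{\underline u}),\mathrm dW_u\big\rangle,\qquad G=U_T+\tfrac12[U]_T.$$
Then $[U]_T\le4Q_S+4Q_D$, so Novikov's condition holds.

We now use the Hölder argument of [1] with $a=2\alpha$. The stochastic exponential of $2aU$ has mean at most one, and $8(2a^2+a)\le\lambda$. Two applications of Cauchy–Schwarz give
$$\mathbb Ee^{aG}\le\big(\mathbb Ee^{(2a^2+a)[U]_T}\big)^{1/2}\le\big(\mathbb Ee^{\lambda Q_S}\,\mathbb Ee^{\lambda Q_D}\big)^{1/4}\le e^{\alpha(\mathcal S_T+\epsilon)/4}.\tag{11}$$

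By Girsanov's theorem, reweighting the law of $X$ by $(\xi/\mu_T)(X_0)\,e^{-G}$ produces the law of (2). Given $X_T=x$, the point $X_0$ has law $N_x=\mathcal N(e^{-T}x,(1-e^{-2T})I)$. Put $g(x)=\mathbb E[G\mid X_T=x]$. Conditional Jensen gives, for almost every $x$,
$$\log\frac{p(x)}{\widehat p_T(x)}\le\int\log\frac{\mu_T}{\xi}\,\mathrm dN_x+g(x)\le\mathrm{KL}(N_x\|\xi)+g(x).$$
For $|x|\le r(T)$, we have $\mathrm{KL}(N_x\|\xi)\le\frac12e^{-2T}(|x|^2+d)\le\epsilon/4$. By Jensen's inequality and (11), $\|e^g\|_{L^{2\alpha}(\mu)}\le e^{(\mathcal S_T+\epsilon)/8}$. These two bounds prove the proposition. ∎

## Appendix D: Proof of Theorem 5

By Proposition 7 and $(1-\theta)^{-1}\le e^{\epsilon/4}$, the ball $B(0,r(T))$ contributes at most $e^{3(\alpha-1)\epsilon/4}$ to $\int(p/\widehat\mu)^{\alpha-1}\mathrm d\mu$.

Let $A_J=\{2^{J-1}<|x|\le2^J\}$. Since $e^a+b\le e^{a+b}$ for $a,b\ge0$, it suffices to find $J_0\ge2$ with $2^{J_0-1}\le r(T)$ and
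$$\sum_{J\ge J_0}\int_{A_J}\Big(\frac p{\theta\tau}\Big)^{\alpha-1}\mathrm d\mu\le\frac{(\alpha-1)\epsilon}4.\tag{12}$$

Put $w_J=(4M2^{-J})^q$. By Markov's inequality, $\mu(|x|\ge2^{J-2})\le w_J$. Integrating (10) for $p$, with constant $L$, over $|z|\le L^{-1/2}$ and using symmetry gives
$$p(x)\le2L^{d/2}v_d^{-1}\mu(B(x,1)).\tag{13}$$
For $x\in A_J$ and $J\ge2$, we also have
$$\mu(B(x,1))\le w_J,\qquad\tau_0(x)\ge\big(2J^2v_d2^{dJ}\big)^{-1}.\tag{14}$$

**The case $q>q_*$.** By (13), (14) and $d(\alpha-1)=\alpha q_*$, the $J$-th term of (12) is at most $e_J^\alpha$, where
$$e_J=4\theta^{-1}J^2(4M\sqrt L)^q\,2^{-\Delta J}.$$
Moreover,
$$\sum_{J\ge J_0}e_J\le C\theta^{-1}(1+1/\Delta)^3(4M\sqrt L)^q\,2^{-\Delta J_0/2}.$$
For the stated $T$ and $J_0=\lfloor\log_2r(T)\rfloor$, this is at most $(\alpha-1)\epsilon/(4\alpha)<1$. Then $e_J^\alpha\le e_J$, and (12) follows.

**The case $q=q_*$.** Constants may now depend on $d,\alpha,L,M$. We claim that, for all large $J$,
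$$p(x)/\tau(x)\le Cw_J2^{dJ}/J\qquad(x\in A_J).\tag{15}$$
If $\mu(B(x,1))\le w_J/J^3$, this follows from (13) and (14). For the remaining points, it suffices to show $\tau_1(x)\ge C^{-1}J2^{-dJ}$.

Fix such a point $x$, and let $m(\rho)=\mu(B(x,\rho))$. Then $m(1)>w_J/J^3$ and $m(2^{J-2})\le w_J$. So $\log m$ increases by at most $3\log J$ on $[1,2^{J-2}]$.

For large $J$, the intervals $[2^jJ^{-4},2^jJ]$ with $J/4\le j\le3J/4$ lie in this range. Each radius belongs to $\mathcal O(\log J)$ of them. Hence all but $\mathcal O(J^{2/3}\log^2J)$ of these indices satisfy
$$m(2^jJ)\le(1+J^{-2/3})\,m(2^jJ^{-4}).\tag{16}$$
In particular, at least $J/4$ of them do. Fix one, and put $a=2^jJ^{-4}\ge1$.

Let $\sigma=\sigma_i$ with $i\le5$, and suppose $|Y_i-x|\le\sigma$. By Tweedie's formula, $Y_{i+1}$ is the mean of $\mu$ reweighted by $k(z)=e^{-|z-Y_i|^2/(2\sigma^2)}$. Since $a\le\sigma/J$, the normalizing constant is at least $e^{-2}m(a)$. We split $\int|z-x|k(z)\,\mu(\mathrm dz)$ into three regions.

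- On $B(x,a)$, we have $|z-x|\le\sigma/J$.
- On $B(x,2^jJ)\setminus B(x,a)$, we have $|z-x|k(z)\le2\sigma$. By (16), this region has mass at most $J^{-2/3}m(a)$.
- Outside $B(x,2^jJ)$, we have $|z-x|k(z)\le\sigma Je^{-(J-1)^2/2}$.

Using $m(a)\ge2^{-qJ}/J^3$, we obtain, for large $J$,
$$|Y_{i+1}-x|\le\sigma\Big(J^{-1}+2e^2J^{-2/3}+e^2J^42^{qJ}e^{-(J-1)^2/2}\Big)\le\sigma J^{-1/2}=\sigma_{i+1}.$$
Thus $|Y_0-x|\le\sigma_0$ implies $|Y_6-x|\le\sigma_6=\sigma_0/J^3$. Accounting for the choices of $J$, $j$ and $Y_0$ gives
$$\tau_1(x)\ge\frac1{2J^2}\cdot\frac14\cdot\frac{J^{3d}}{v_d2^{(J+1)d}}\ge C^{-1}J2^{-dJ}.$$
This proves (15).

At the endpoint, $(d-q)(\alpha-1)=q$. By (15), the left side of (12) is therefore at most
$$C(\theta J_0)^{1-\alpha}\sum_J2^{qJ}\mu(A_J)\le C(\theta J_0)^{1-\alpha}(2M)^q.$$
So (12) holds with $J_0=\lceil C\epsilon^{-\alpha/(\alpha-1)}\rceil$, and the stated $T$ ensures $r(T)\ge2^{J_0-1}$. ∎

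## Appendix E: Time-Independent Lipschitz Constants

We justify the factor $1+t$ in Definition 1. Suppose all OU scores of $\mu$ are $L$-Lipschitz and $\mu(|x|>r)=\mathcal O(r^{-q})$ for some $q>0$. We show that every moment is then finite. For related consequences of this smoothness assumption, see [17].

For large $R$ and a unit vector $e$, put $\sigma^2=R^2/(2q\log R)$ and
$$G(s)=\frac1{q\log R}\log\int e^{-|x-sRe|^2/(2\sigma^2)}\mu(\mathrm dx).$$
By (3), $G''\le2L$. Split the integral at $|x|=\delta R$, let $R\to\infty$, and then let $\delta\to0$. This gives $G(s)\to-s^2$ for each $s\in[0,1]$, uniformly in $e$. With $\eta=1/(2L+1)$, it follows that
$$G(1+\eta)\le2G(1)-G(1-\eta)+2L\eta^2=-1-\eta+o(1).$$
Hence $B((1+\eta)Re,\sqrt\eta R/2)$ has mass at most $R^{-q(1+3\eta/4)+o(1)}$. Each dyadic annulus is covered by a bounded number of such balls, so $\mu(|x|>r)=\mathcal O(r^{-q(1+\eta/2)})$. Iterating proves the claim. ∎
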